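# Decomposition of Convex Programs with Known Load Bounds in Õ(1/ε) Rounds, with Polylogarithmic Dependence on the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract** Augmented Lagrangian decomposition methods take steps that shrink with the degree $q$, the largest number of agents sharing a constraint. We give a fully parallel method whose complexity is polylogarithmic in $q$. It applies to separable convex problems with linear coupling, provided that we know bounds on the load of each constraint at a solution and on the gap between the coupled and uncoupled optimal values. After $O(1/\varepsilon)$ rounds of exact local minimization, up to polylogarithmic factors, the objective is nearly optimal and every constraint holds within $\varepsilon$ times its load bound. The factor $1/\varepsilon$ is optimal for methods that communicate locally. For network utility maximization under capacity constraints, and for mixed packing and covering linear programs, the load information can be read from the data. In particular, we obtain a width-independent algorithm for the latter with depth $\tilde O(1/\varepsilon)$ and work $\tilde O(\mathrm{nnz}/\varepsilon)$ in real arithmetic. The best earlier width-independent depth known to us is $\tilde O(1/\varepsilon^3)$.

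**Keywords** convex optimization · monotropic programming · decomposition · adaptive penalties · network utility maximization · packing and covering

## 1 Introduction

Consider $N$ agents. Agent $i$ controls a vector $\mathbf x_i$ in a closed convex set $\mathscr X_i\subseteq\mathbb R^{n_i}$ and has a convex cost $f_i$. Together they wish to solve

$$
\begin{aligned}
\min\ & f(\mathbf x)=\sum_{i=1}^N f_i(\mathbf x_i)\\
\text{subject to }\ & g_j(\mathbf x)=\sum_{i=1}^N\langle \mathbf a_{ji},\mathbf x_i\rangle-b_j\le 0,\quad j=1,\dots,m,\\
&\mathbf x\in\mathscr X=\mathscr X_1\times\dots\times\mathscr X_N .
\end{aligned}\tag{1}
$$

An equation counts as two inequalities, so (1) includes extended monotropic programming. The *degree* $q$ is the largest number of nonzero vectors $\mathbf a_{ji}$ in one constraint.

The degree limits the stepsizes of the classical parallel methods. The Diagonal Quadratic Approximation method [15] and the ADAL method of Chatzipanagiotis, Dentcheva and Zavlanos [5] were analyzed for stepsizes below $1/q$. The Alternating Step Method [10] divides each multiplier step by the degree of its constraint. Yet the experiments in [5] on network utility maximization showed little sensitivity to the degree or to the size of the network. This raises the question of whether a local decomposition method can be *proved* almost insensitive to both, while keeping the $O(1/k)$ rate known for ADAL [11].

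We give a positive answer in terms of the *load* of a constraint,

$$
\ell_j(\mathbf x)=\sum_i\|\mathbf a_{ji}\|\,\|\mathbf x_i\|, \tag{2}
$$

where all norms are Euclidean. For monotropic problems ($n_i=1$), this is the gross amount $\sum_i|a_{ji}x_i|$ passing through the constraint. Suppose that bounds $R_j\ge\ell_j(\mathbf x^*)$ and $\Gamma\ge f(\mathbf x^*)-\inf_{\mathscr X}f$ are known for a solution $\mathbf x^*$. Given $\varepsilon\in(0,1]$ and $\delta\in(0,\Gamma]$, our method finds $\mathbf x\in\mathscr X$ with

$$
f(\mathbf x)\le f(\mathbf x^*)+\delta,\qquad g_j(\mathbf x)\le\varepsilon R_j\quad\text{for every }j,
$$

in

$$
O\Big(\frac1\varepsilon\,\log^2(2q)\,\log^3\frac{2mq\Gamma}{\varepsilon\delta}\Big)
$$

rounds (Theorem 2). In one round, each constraint announces two numbers, each agent solves one local problem exactly, and each constraint collects three sums. No smoothness, strong convexity or Lagrange multipliers are required. For a capacity constraint with nonnegative coefficients and nonnegative scalar variables, one simply takes $R_j=b_j$. The theorem also admits covering constraints, for which no load bound is needed.

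To our knowledge, the result is new even for linear programs with nonnegative data. For these, Luby and Nisan [12] and Young [19] developed parallel algorithms that are *width-independent*: their round complexity is polynomial in $1/\varepsilon$ and polylogarithmic in the problem size. The best such bounds that we know are $\tilde O(\varepsilon^{-2})$ for pure packing or covering and $\tilde O(\varepsilon^{-3})$ for mixed problems [13], where $\tilde O$ hides polylogarithmic factors. The dependence $1/\varepsilon$ has been reached by sequential coordinate methods for pure problems [1,18], and by a parallel method for mixed problems with $\tilde O(q/\varepsilon)$ rounds [4]. For $\alpha$-fair utility maximization, distributed methods with quadratic dependence on $1/\varepsilon$ are given in [9], and an accelerated method for proportional fairness in [8]. We obtain $\tilde O(1/\varepsilon)$ rounds for mixed packing and covering, and for arbitrary nonnegative continuous concave utilities under capacity constraints.

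Several ingredients have known origins. Weighting a primal regularizer by dual quantities is the idea behind Sherman's area convexity [16]. Exponential multiplier updates [17], accumulated linear models [14] and regularizers with an exponent slightly above one [3] are standard. Raising the weights of overloaded constraints is related to width reduction [7]. The closest work is that of Chen, Graur and Sidford [6], who combine area convexity with mixed-norm penalties. They obtain dependence $1/\varepsilon$, with a subpolynomial overhead, for composite $\ell_{1,\infty}$ regression and multicommodity flow. They use a finer notion of load for vector blocks, but their guarantee is on total running time rather than on parallel rounds.

The main new step here is to keep all loads bounded within a single parallel loop. We separate two time scales: loads can rise only slowly, while the penalty on an overloaded constraint rises quickly. A merit function bounds that penalty, so an overload cannot last long enough to become large.

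Section 2 fixes the assumptions and notation. Section 3 presents the method, and Section 4 proves its complexity bound. Section 5 contains the applications and the lower bound.

## 2 Preliminaries

We assume that every agent appears in some constraint, since any other agent can be treated separately. We also make the following assumptions.

**(A1)** Each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is closed and convex. Each $\mathscr X_i$ is closed and convex, and lies in the ball of known radius $D_i>0$ about the origin.

**(A2)** There is a feasible point $\mathbf x^*$ with $f(\mathbf x^*)<\infty$. Each constraint has a known scale $R_j>0$ and is designated as one of two types:

- *regular*, in which case $\ell_j(\mathbf x^*)\le R_j$;
- *covering*, in which case $g_j(\mathbf x)=R_j-\ell_j(\mathbf x)$ for all $\mathbf x\in\mathscr X$.

**(A3)** Numbers $Q\ge1$ and $\Gamma>0$ are known such that

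$$
\sum_i\|\mathbf a_{ji}\|D_i\le QR_j\quad\text{for all }j,\qquad f(\mathbf x^*)-\min_{\mathscr X}f\le\Gamma .
$$

The point $\mathbf x^*$ need not be optimal. The typical covering constraint is $\sum_iC_{ji}x_i\ge R_j$, with nonnegative coefficients and variables.

If all constraints are regular, boundedness of $\mathscr X_i$ is no restriction and *we may take $Q=q$*. Indeed, put $D_i=\min\{R_j/\|\mathbf a_{ji}\|:\mathbf a_{ji}\ne0\}$. Then $\|\mathbf x_i^*\|\le D_i$, so we can intersect $\mathscr X_i$ with the ball of this radius.

Dividing $\mathbf x_i$ by $D_i$ and $g_j$ by $R_j$, we describe and analyze the method with $D_i=R_j=1$. In particular, $\sum_i\|\mathbf a_{ji}\|\le Q$. Define

$$
\kappa=\log_2(2Q),\qquad p=1+\frac1\kappa,\qquad u(\mathbf y)=\|\mathbf y\|^p,\qquad v(\mathbf y)=\|\mathbf y\|+\frac1Q .
$$

Then $1<p\le2$ and $Q^{1/\kappa}\le2$. On the unit ball, $u$ is $2$-Lipschitz and $\frac12(\|\mathbf y\|-1/Q)\le u(\mathbf y)\le\|\mathbf y\|$. Writing $h_j(\mathbf x)=\sum_i\|\mathbf a_{ji}\|u(\mathbf x_i)$, we therefore have on $\mathscr X$

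$$
\tfrac12(\ell_j-1)\le h_j\le\ell_j,\qquad \sum_i\|\mathbf a_{ji}\|v(\mathbf x_i)\le\ell_j+1. \tag{3}
$$

Fix $\varepsilon\in(0,1]$. Let $\sigma_j=0$ for regular constraints and $\sigma_j=1$ for covering constraints, and introduce the separable convex functions

$$
s_j=h_j+\sigma_jg_j-1,\qquad r_j=g_j+\frac\varepsilon2s_j. \tag{4}
$$

Thus $s_j=h_j-1$ for a regular constraint and $s_j=h_j-\ell_j$ for a covering constraint. In both cases,

$$
s_j(\mathbf x^*)\le0,\qquad r_j(\mathbf x^*)\le0,\qquad s_j\ge-Q\ \text{ on }\mathscr X. \tag{5}
$$

For comparison, recall that ADAL updates its primal iterate by $\mathbf x^{k+1}=\mathbf x^k+\tau(\hat{\mathbf x}^k-\mathbf x^k)$, where $\hat{\mathbf x}^k\in\mathscr X$ and $\tau<1/q$. Apply it to $\min\{-x_1:\sum_{i=1}^qx_i=1,\ 0\le x_i\le1\}$, starting from zero. Whatever the penalty parameter, its iterate needs more than $q/2$ steps to reach the objective value $-1/2$. The load at the solution of this problem is $1$.

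## 3 The Adaptive Penalty Decomposition Method

Fix $\delta\in(0,\Gamma]$. For a sufficiently small absolute constant $c>0$, set

$$
L=\frac1c\ln\frac{2mQ\Gamma}{\varepsilon\delta},\quad
\theta=\frac c\kappa,\quad
\eta=\frac{c\,\theta}{\kappa L},\quad
\gamma=\frac{c\,\varepsilon\eta}{L},\quad
\mu=\Gamma e^{-L},\quad
K=\Big\lceil\frac L\gamma\Big\rceil. \tag{6}
$$

These parameters are shared in advance. We also use the function

$$
\chi(t)=\begin{cases}t,&t\ge-1,\\-2-t,&-2\le t\le-1,\\0,&t\le-2.\end{cases}
$$

It is $1$-Lipschitz and satisfies $\chi(t)\ge\max\{t,-1\}$.

Each constraint stores a multiplier $\pi_j$ and two penalty weights $\omega_j$ and $\nu_j$. The values of $\ell_j,s_j,r_j$ at the point $\hat{\mathbf x}^k$ computed below are denoted by $\ell_j^k,s_j^k,r_j^k$.

**Adaptive Penalty Decomposition (APD)**

**Step 0.** Set $k=0$ and, for every $j$, set $\pi_j^0=0$, $\omega_j^0=\mu$ and $\nu_j^0=(1-\sigma_j)\Gamma$.

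**Step 1.** Every constraint announces the penalty and the price

$$
\rho_j^k=\frac\varepsilon2\pi_j^k+\omega_j^k+\nu_j^k,\qquad\lambda_j^k=\pi_j^k+\sigma_j\rho_j^k .
$$

Every agent forms $W_i^k=\sum_j\rho_j^k\|\mathbf a_{ji}\|$ and computes the solution $\hat{\mathbf x}_i^k$ of

$$
\min_{\mathbf x_i\in\mathscr X_i}\ f_i(\mathbf x_i)+\sum_j\lambda_j^k\langle\mathbf a_{ji},\mathbf x_i\rangle+W_i^k\|\mathbf x_i\|^p. \tag{7}
$$

**Step 2.** If $k=0$, set $\mathbf x^0=\hat{\mathbf x}^0$. Otherwise, set

$$
\mathbf x^k=\mathbf x^{k-1}+\tau_k(\hat{\mathbf x}^k-\mathbf x^{k-1}),\qquad\tau_k=\frac{\gamma}{1-(1-\gamma)^k}.
$$

If $k=K$, stop and return $\mathbf x^K$.

**Step 3.** Every constraint computes

$$
\alpha_j^k=e^{\eta\chi(r_j^k)}-1,\qquad
\beta_j^k=\eta(20-s_j^k)\max\{0,1+2r_j^k\},\qquad
\theta_j^k=\begin{cases}\theta,&\ell_j^k\ge9,\\0,&\ell_j^k<9,\end{cases}
$$

and updates

$$
\begin{aligned}
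\pi_j^{k+1}&=(1-\gamma)(\pi_j^k+\beta_j^k\omega_j^k),\\
\omega_j^{k+1}&=\max\{\mu,\ (1-\gamma)(1+\alpha_j^k)\omega_j^k\},\\
\nu_j^{k+1}&=(1-\gamma)(1+\theta_j^k)\nu_j^k .
\end{aligned}\tag{8}
$$

Replace $k$ by $k+1$ and go to Step 1.

Constraint $j$ needs only the three sums $g_j,h_j,\ell_j$ over its own agents. Problems (7) together minimize over $\mathscr X$ the separable augmented Lagrangian

$$
\Lambda_k(\mathbf x)=f(\mathbf x)+\sum_j\pi_j^kr_j(\mathbf x)+\sum_j(\omega_j^k+\nu_j^k)s_j(\mathbf x). \tag{9}
$$

The weight $\omega_j$ has two roles. It sets the speed at which $\pi_j$ grows, so the residual acts on the multiplier through its velocity, as in a momentum method. It is also part of the penalty, so a rapidly moving price is accompanied by a stronger penalty. The weight $\nu_j$ is a safeguard that reacts to overload at the much faster rate $\theta$.

## 4 Convergence

Assumptions (A1)–(A3) hold throughout this section. In the lemmas and in all proofs, the constants in $O(\cdot)$ are absolute and *do not depend on $c$*. We impose finitely many smallness conditions on $c$.

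We first record a consequence of (6). Since $mQ\Gamma/(\varepsilon\delta)=e^{cL}/2$ and $1/c\le2L$,

$$
\frac{mQ\mu\eta}{\gamma\delta}=\frac{mQ\Gamma}{\varepsilon\delta}\cdot\frac{Le^{-L}}{c}\le L^2e^{-(1-c)L}.
$$

As $L\ge(\ln2)/c$, the right-hand side is at most $c$ when $c$ is small. Hence

$$
mQ\mu\eta\le c\gamma\delta,\qquad mQ\mu\le c\delta. \tag{10}
$$

The analysis rests on the merit function

$$
\phi_k=f(\mathbf x^*)-\Lambda_k(\hat{\mathbf x}^k)+\sum_j\omega_j^k\big[20+\alpha_j^k(20-s_j^k)\big]+\sum_j\nu_j^k. \tag{11}
$$

Call an index $k$ *safe* if $\ell_j^t\le19$ for every regular constraint $j$ and every $t\le k$. Lemmas 1–3 analyze one step from a safe index, and Lemma 4 treats the initial point. Theorem 1 then shows that all indices up to $K$ are safe.

Suppose that the regular loads at iteration $k$ are at most $20$. A regular constraint has $b_j\ge-1$, because $\mathbf x^*$ is feasible and $\ell_j(\mathbf x^*)\le1$. It follows that

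$$
\begin{aligned}
&-1\le s_j^k\le19,&&r_j^k\le31&&\text{if $j$ is regular},\\
&-\ell_j^k\le s_j^k\le0,&&r_j^k\le1-\ell_j^k&&\text{if $j$ is covering}.
\end{aligned}\tag{12}
$$

A covering constraint with $\ell_j^k\ge3$ therefore has $\alpha_j^k=\beta_j^k=0$. For all constraints we obtain

$$
\beta_j^k\ge0,\qquad |\alpha_j^k|+\beta_j^k+|\alpha_j^k(20-s_j^k)|=O(\eta). \tag{13}
$$

If $k$ is safe, then $\pi_j^t\ge0$ and $\rho_j^t\ge\mu$ for $t\le k+1$. So the subproblems have unique solutions through iteration $k+1$.

It is convenient to write the second update in (8) as

$$
\omega_j^{k+1}=(1-\gamma)(1+\alpha_j^k)\omega_j^k+e_j^k,\qquad0\le e_j^k\le2\eta\mu. \tag{14}
$$

The bound on $e_j^k$ holds because $\omega_j^k\ge\mu$ and $(1-\gamma)(1+\alpha_j^k)\ge(1-\gamma)e^{-\eta}\ge1-2\eta$.

We begin with the sensitivity of a single subproblem.

**Lemma 1** *Let $F$ be a closed proper convex function whose domain lies in the unit ball $B$. Let $W>0$, and let $\mathbf x$ minimize $F+Wu$.*

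*(i) For every $\mathbf y\in B$,*

$$
F(\mathbf y)+Wu(\mathbf y)\ge F(\mathbf x)+Wu(\mathbf x)+\frac{W\|\mathbf y-\mathbf x\|^2}{4\kappa\,(v(\mathbf x)+\|\mathbf y-\mathbf x\|)}.
$$

*(ii) If $\mathbf y$ minimizes $F+Wu+\psi$, where $\psi$ is $\xi W$-Lipschitz on $B$ and $\kappa\xi\le1/8$, then $\|\mathbf y-\mathbf x\|\le8\kappa\xi\,v(\mathbf x)$.*

*(iii) If $\mathbf y$ minimizes $F+W'u$ with $W'\ge W$, then $\|\mathbf y\|\le\|\mathbf x\|$.*

*Proof* Put $d=\|\mathbf y-\mathbf x\|$ and $V=v(\mathbf x)+d\ge1/Q$. The function $u$ is continuously differentiable. Every nonzero point $\mathbf z$ of the segment $[\mathbf x,\mathbf y]$ has $\|\mathbf z\|\le V$, so

$$
\nabla^2u(\mathbf z)\succeq p(p-1)\|\mathbf z\|^{p-2}I\succeq\frac{V^{1/\kappa}}{\kappa V}I\succeq\frac1{2\kappa V}I .
$$

Therefore $u(\mathbf y)\ge u(\mathbf x)+\langle\nabla u(\mathbf x),\mathbf y-\mathbf x\rangle+d^2/(4\kappa V)$. Combining this with $-W\nabla u(\mathbf x)\in\partial F(\mathbf x)$ gives (i).

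In case (ii), optimality of $\mathbf y$ and (i) give $Wd^2/(4\kappa V)\le\psi(\mathbf x)-\psi(\mathbf y)\le\xi Wd$. Hence $d\le4\kappa\xi\,v(\mathbf x)+d/2$.

In case (iii), adding the two optimality inequalities gives $(W'-W)(u(\mathbf y)-u(\mathbf x))\le0$. This proves the claim if $W'>W$. If $W'=W$, then $\mathbf y=\mathbf x$ by (i). □

We measure the movement within constraint $j$ by

$$
z_j^k=\sum_i\|\mathbf a_{ji}\|\,\|\hat{\mathbf x}_i^{k+1}-\hat{\mathbf x}_i^k\|.
$$

By (2), (4) and the Lipschitz property of $u$,

$$
|\ell_j^{k+1}-\ell_j^k|\le z_j^k,\qquad|s_j^{k+1}-s_j^k|\le3z_j^k,\qquad|r_j^{k+1}-r_j^k|\le3z_j^k. \tag{15}
$$

The next lemma separates the two time scales. In particular, the bound (17) on the growth of a load does not involve the fast rate $\theta$.

**Lemma 2** *If $k$ is safe, then for every $j$*

$$
z_j^k\le O(c)\,(\ell_j^k+1), \tag{16}
$$

$$
\ell_j^{k+1}+1\le(1+O(\kappa\eta))\,(\ell_j^k+1). \tag{17}
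$$

*Moreover,*

$$
\Lambda_k(\hat{\mathbf x}^{k+1})\ge\Lambda_k(\hat{\mathbf x}^k)+\sum_j\omega_j^k\frac{(z_j^k)^2}{8\kappa(\ell_j^k+1)}. \tag{18}
$$

*Proof* We carry out the update (8) in two stages.

In the first stage, replace $(\pi^k,\omega^k,\nu^k)$ by $(\pi^{k+1},\omega^{k+1},(1-\gamma)\nu^k)$. Let $\tilde{\mathbf x}_i$ solve the resulting subproblem. Since $\pi_j^k\le2\rho_j^k/\varepsilon$ and $\gamma\le\varepsilon\eta$, relation (13) gives

$$
|\pi_j^{k+1}-\pi_j^k|\le\gamma\pi_j^k+\beta_j^k\omega_j^k=O(\eta)\rho_j^k.
$$

By (13) and (14), the changes in $\omega_j$ and $\nu_j$ are also $O(\eta)\rho_j^k$. The same is then true of $\rho_j$ and $\lambda_j$. The objective in (7) thus changes by a function that is $O(\eta)W_i^k$-Lipschitz on the unit ball. Lemma 1(ii) yields

$$
\|\tilde{\mathbf x}_i-\hat{\mathbf x}_i^k\|\le O(\kappa\eta)\,v(\hat{\mathbf x}_i^k).
$$

In the second stage, multiply each $\nu_j$ by $1+\theta_j^k$. Covering constraints have $\nu_j=0$, so no price $\lambda_j$ changes. Each $W_i$ is multiplied by a factor in $[1,1+\theta]$. Lemma 1(ii) with $\xi=2\theta$ and Lemma 1(iii) give

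$$
\|\hat{\mathbf x}_i^{k+1}-\tilde{\mathbf x}_i\|\le16c\,v(\tilde{\mathbf x}_i),\qquad\|\hat{\mathbf x}_i^{k+1}\|\le\|\tilde{\mathbf x}_i\|.
$$

Since $\kappa\eta\le c$, the two stages together give

$$
\|\hat{\mathbf x}_i^{k+1}-\hat{\mathbf x}_i^k\|\le O(c)\,v(\hat{\mathbf x}_i^k),\qquad
\|\hat{\mathbf x}_i^{k+1}\|\le\|\hat{\mathbf x}_i^k\|+O(\kappa\eta)\,v(\hat{\mathbf x}_i^k).
$$

Multiplying by $\|\mathbf a_{ji}\|$, summing over $i$ and using (3) proves (16) and (17).

For small $c$ we have $\|\hat{\mathbf x}_i^{k+1}-\hat{\mathbf x}_i^k\|\le v(\hat{\mathbf x}_i^k)$. Lemma 1(i) and $\rho_j^k\ge\omega_j^k$ then imply

$$
\Lambda_k(\hat{\mathbf x}^{k+1})-\Lambda_k(\hat{\mathbf x}^k)\ge\sum_j\omega_j^k\sum_i\|\mathbf a_{ji}\|\frac{\|\hat{\mathbf x}_i^{k+1}-\hat{\mathbf x}_i^k\|^2}{8\kappa\,v(\hat{\mathbf x}_i^k)}.
$$

The Cauchy–Schwarz inequality and (3) give (18). □

We take $c$ so small that (16) implies $z_j^k\le(\ell_j^k+1)/2000$. If $k$ is safe, the regular loads at iteration $k+1$ are then at most $20$. Hence (12) and (13) also hold at $k+1$.

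We next show that the gain in (18) pays for the error of the explicit update, separately for each constraint.

**Lemma 3** *Let $k$ be safe and fix $j$. Drop the indices $j$ and $k$, and mark values at iteration $k+1$ by a prime. Then*

$$
(1+\alpha)\alpha'(20-s')-\alpha(s'-s)-\beta r'\le\frac{z^2}{8\kappa(\ell+1)}. \tag{19}
$$

*Proof* Denote the left-hand side by $T$. If $r\le-2$ and $r'\le-2$, then $\alpha=\alpha'=\beta=0$, and $T=0$.

Assume therefore that $\max\{r,r'\}>-2$. For a covering constraint, (12) gives $\min\{\ell,\ell'\}<3$, and hence $\ell\le4$. For a regular constraint, $\ell\le19$. In both cases $z\le1/100$, and the numbers $H=20-s$ and $H'=20-s'$ lie in $[1,25]$. The right-hand side of (19) is at least $z^2/(160\kappa)$. Since $\eta\le c/\kappa$, it suffices to prove that $T\le O(\eta)z^2$.

*Case 1: $r\ge-1/2$.* By (12) and (15), both $r$ and $r'$ lie in $[-1,31]$, where $\chi$ is the identity. Thus

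$$
\alpha=O(\eta|r|),\qquad(1+\alpha)\alpha'=\eta r'+O\big(\eta^2(r^2+r'^2)\big),\qquad\beta=\eta H(1+2r).
$$

Using $r'=r+O(z)$ and $H'-H=s-s'=O(z)$, we obtain

$$
\begin{aligned}
T&=\eta r'(H'-H)-2\eta Hrr'+O\big(\eta|r|z+\eta^2(r^2+r'^2)\big)\\
&=-2\eta Hr^2+O\big(\eta|r|z+\eta z^2+\eta^2r^2\big).
\end{aligned}
$$

Since $H\ge1$ and $\eta$ is small, $T\le\eta\,[-r^2+O(|r|z+z^2)]$. Completing the square gives $T\le O(\eta)z^2$.

*Case 2: $r<-1/2$.* Now $\beta=0$ and $r'<0$, so $\chi(r),\chi(r')\in[-1,0]$. Hence $\alpha'\le0$ and $|\alpha'-\alpha|\le\eta|r'-r|\le3\eta z$. Write

$$
T=\alpha'\big[(1+\alpha)H'-(s'-s)\big]+(\alpha'-\alpha)(s'-s).
$$

The bracket is at least $e^{-\eta}-3z>0$. Therefore $T\le9\eta z^2$. □

**Lemma 4** *Every regular constraint has $\ell_j^0\le7$. Furthermore, $\phi_0\le O(mQ\Gamma)$.*

*Proof* Put $\Gamma_i=f_i(\mathbf x_i^*)-\min_{\mathscr X_i}f_i\ge0$ and $\mathbf t_i=\sum_j\lambda_j^0\mathbf a_{ji}$. Then $\sum_i\Gamma_i\le\Gamma$. Since $\lambda_j^0=\sigma_j\mu$, relation (10) gives $\sum_i\|\mathbf t_i\|\le mQ\mu\le\Gamma/2$. Comparing $\hat{\mathbf x}_i^0$ with $\mathbf x_i^*$ in (7), we get

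$$
W_i^0\big(u(\hat{\mathbf x}_i^0)-u(\mathbf x_i^*)\big)\le\Gamma_i+2\|\mathbf t_i\|.
$$

If $j$ is regular, then $W_i^0\ge\Gamma\|\mathbf a_{ji}\|$. Consequently

$$
h_j(\hat{\mathbf x}^0)\le h_j(\mathbf x^*)+\frac1\Gamma\sum_i(\Gamma_i+2\|\mathbf t_i\|)\le3,
$$

and $\ell_j^0\le7$ by (3).

Since $s_j^0\ge-Q$ and $\omega_j^0+\nu_j^0\le2\Gamma$, we have $f(\mathbf x^*)-\Lambda_0(\hat{\mathbf x}^0)\le\Gamma+2mQ\Gamma$. By (13), the remaining terms of (11) are $O(m\Gamma)$. □

We can now control the merit function and the loads in one induction.

**Theorem 1** *Assume (A1)–(A3), and let the parameters be given by (6). Then every index $k\le K$ is safe and satisfies*

$$
\sum_j(\omega_j^k+\nu_j^k)\le\phi_k\le\Gamma e^L. \tag{20}
$$

*Moreover, for $k<K$,*

$$
\phi_{k+1}+\gamma\big(f(\hat{\mathbf x}^{k+1})-f(\mathbf x^*)\big)\le(1-\gamma)\phi_k+\frac{\gamma\delta}2. \tag{21}
$$

*Proof* The index $0$ is safe by Lemma 4. Let $k<K$ be safe. We prove (21), then (20) for all indices up to $k+1$, and finally that $k+1$ is safe.

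*The recursion.* Use the notation of Lemma 3, keeping the index $j$. By (8), (9) and (14),

$$
\Lambda_{k+1}(\hat{\mathbf x}^{k+1})=\gamma f(\hat{\mathbf x}^{k+1})+(1-\gamma)\Big[\Lambda_k(\hat{\mathbf x}^{k+1})+\sum_j\omega_j(\beta_jr_j'+\alpha_js_j')+\sum_j\nu_j\theta_js_j'\Big]+\sum_je_js_j'.
$$

Substitute this identity and the updates of $\omega$ and $\nu$ into (11), and apply (18). This gives

$$
\begin{aligned}
&\phi_{k+1}+\gamma\big(f(\hat{\mathbf x}^{k+1})-f(\mathbf x^*)\big)-(1-\gamma)\phi_k\\
&\quad\le(1-\gamma)\sum_j\omega_j\Big[(1+\alpha_j)\alpha_j'(20-s_j')-\alpha_j(s_j'-s_j)-\beta_jr_j'-\frac{z_j^2}{8\kappa(\ell_j+1)}\Big]\\
&\qquad+(1-\gamma)\sum_j\nu_j\theta_j(1-s_j')+\sum_je_j\big[20+\alpha_j'(20-s_j')-s_j'\big].
\end{aligned}
$$

The first sum is nonpositive by Lemma 3. If $\nu_j\theta_j\ne0$, then $j$ is regular and $\ell_j\ge9$. In that case $\ell_j'\ge8$, and $s_j'>1$ by (3). So the second sum is nonpositive too. By (5), (13), (14) and (10), the third sum is at most

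$$
2m\eta\mu(21+Q)\le44c\gamma\delta\le\gamma\delta/2 .
$$

This proves (21) at every safe index below $K$, and in particular at $0,\dots,k$.

*The bounds on $\phi$.* Since $f\ge f(\mathbf x^*)-\Gamma$ on $\mathscr X$, relation (21) implies $\phi_{t+1}\le(1-\gamma)\phi_t+2\gamma\Gamma$ for $t\le k$. By Lemma 4,

$$
\phi_t\le\max\{\phi_0,2\Gamma\}\le O(mQ\Gamma)\le\Gamma e^L\qquad(t\le k+1),
$$

where the last step uses $e^L\ge(2mQ)^{1/c}$. By (5) and the nonnegativity of $\pi^t,\omega^t,\nu^t$, we also have

$$
\Lambda_t(\hat{\mathbf x}^t)\le\Lambda_t(\mathbf x^*)\le f(\mathbf x^*).
$$

The square brackets in (11) are at least $1$ by (13). Hence (20) holds for all indices up to $k+1$.

*Safety of $k+1$.* Fix a regular constraint $j$, and let $n$ be the number of indices $t\le k$ with $\ell_j^t\ge9$. By (8) and (20),

$$
\Gamma(1-\gamma)^{k+1}(1+\theta)^n=\nu_j^{k+1}\le\Gamma e^L.
$$

Since $(1-\gamma)^{k+1}\ge e^{-2\gamma K}\ge e^{-4L}$ and $\ln(1+\theta)\ge\theta/2$, it follows that $n\le10L/\theta$.

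Let $t\le k$ be the last index with $\ell_j^t<9$. It exists by Lemma 4, and $k-t\le n$. Applying (17) at the indices $t,\dots,k$ and recalling that $\kappa\eta L/\theta=c$, we get

$$
\ell_j^{k+1}+1\le10\exp\big(O(\kappa\eta)(1+10L/\theta)\big)\le10e^{O(c)}\le20 .
$$

Thus $k+1$ is safe. □

We state the main result in the original units.

**Theorem 2** *Assume (A1)–(A3), and let $\varepsilon\in(0,1]$ and $\delta\in(0,\Gamma]$. After*

$$
K+1=O\Big(\frac1\varepsilon\log^2(2Q)\,\log^3\frac{2mQ\Gamma}{\varepsilon\delta}\Big)
$$

*rounds, with an absolute implied constant, APD returns a point $\mathbf x^K\in\mathscr X$ such that*

$$
f(\mathbf x^K)\le f(\mathbf x^*)+\delta,\qquad g_j(\mathbf x^K)\le\varepsilon R_j,\quad j=1,\dots,m.
$$

*If all constraints are regular, one may take $Q=q$ after restricting the sets $\mathscr X_i$ as in Section 2.*

*Proof* By (6), $K=\lceil\kappa^2L^3/(c^3\varepsilon)\rceil$, which has the stated order once $c$ is fixed. We continue with $R_j=1$. Step 2 gives

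$$
\mathbf x^K=\sum_{k=1}^Kw_k\hat{\mathbf x}^k,\qquad w_k=\frac{\gamma(1-\gamma)^{K-k}}{1-(1-\gamma)^K}.
$$

The weights increase with $k$ and sum to one. Since $(1-\gamma)^K\le e^{-L}\le1/2$, they are at most $2\gamma$.

Multiply (21) by $w_{k+1}$ and sum over $k=0,\dots,K-1$. The merit terms telescope. Convexity, the inequality $\phi_K\ge0$, Lemma 4 and (10) give

$$
f(\mathbf x^K)-f(\mathbf x^*)\le2e^{-L}\phi_0+\frac\delta2\le O(mQ\mu)+\frac\delta2\le\delta .
$$

Now fix $j$. Define $\omega_j^{K+1}$ by (8) as well, and put $y_k=\ln(\omega_j^k/\mu)\ge0$. By (20), $y_K\le2L$. By (13) and (14), $y_{K+1}\le3L$. Since $\chi(t)\ge t$, the update of $\omega_j$ implies

$$
\eta r_j^k\le y_{k+1}-y_k+2\gamma .
$$

Because the weights increase and $y_k\ge0$, summation by parts yields

$$
\eta\sum_{k=1}^Kw_kr_j^k\le w_Ky_{K+1}+2\gamma\le8\gamma L=8c\varepsilon\eta .
$$

By (4), $r_j\ge(1+\varepsilon\sigma_j/2)g_j-\varepsilon/2$. As $g_j$ is affine,

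$$
(1+\varepsilon\sigma_j/2)\,g_j(\mathbf x^K)\le8c\varepsilon+\varepsilon/2\le\varepsilon ,
$$

and hence $g_j(\mathbf x^K)\le\varepsilon$. □

*Remark 1* For scalar variables, Hölder's inequality gives $\ell_j(\mathbf x^*)\le\|(a_{ji})_i\|_{t'}\|\mathbf x^*\|_t$ for all conjugate exponents $t,t'\in[1,\infty]$. A bound on the solution in any of these norms therefore supplies the scales $R_j$. For vector blocks, the load (2) can be much larger than $\sum_i|\langle\mathbf a_{ji},\mathbf x_i^*\rangle|$, and we make no claim in terms of that smaller quantity.

*Remark 2* The constants and logarithmic powers in (6) were chosen to keep the proof short. Theorem 2 is a worst-case result, and we have not tested the method numerically.

## 5 Applications

### 5.1 Network Utility Maximization problem

Consider

$$
U^*=\max\Big\{\sum_iU_i(x_i):\ \mathbf P\mathbf x\le\mathbf b,\ \mathbf x\ge0\Big\}.
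$$

Here $\mathbf b>0$, and $\mathbf P\ge0$ has $m$ rows, at most $q$ nonzero entries per row and no zero column. Put $D_i=\min\{b_j/P_{ji}:P_{ji}>0\}$. Linear utilities give the packing linear programs.

**Corollary 1** *Let $\varepsilon\in(0,1]$. In each of the following cases, a feasible point is obtained in $O\big(\varepsilon^{-1}\log^2(2q)\log^3(2mq/\varepsilon)\big)$ rounds.*

*(i) The functions $U_i:[0,\infty)\to[0,\infty)$ are continuous and concave, and the number $\Gamma=\sum_i\max_{[0,D_i]}U_i>0$ is shared in advance. The point has utility at least $(1-2\varepsilon)U^*$.*

*(ii) The utilities are $U_i(x)=c_i\ln x$, with $c_i>0$ and $\sum_ic_i=1$. The point has utility at least $U^*-2\varepsilon$.*

*Proof* Take $f_i=-U_i$, $\mathscr X_i=[0,D_i]$, $R_j=b_j$ and $Q=q$, and let $\mathbf x^*$ be optimal. All constraints are regular. By Theorem 2, the point $\mathbf x^K/(1+\varepsilon)$ is feasible. Note also that $\mathbf x/q$ is feasible for every $\mathbf x\in\mathscr X$.

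In case (i), concavity and $U_i(0)\ge0$ give $U_i(tx)\ge tU_i(x)$ for $t\in[0,1]$. Hence $U^*\ge\Gamma/q$. With $\delta=\varepsilon\Gamma/q$, the utility of $\mathbf x^K/(1+\varepsilon)$ is at least $(1-\varepsilon)U^*/(1+\varepsilon)\ge(1-2\varepsilon)U^*$.

In case (ii), feasibility of $(D_i/q)_i$ shows that (A3) holds with $\Gamma=\ln(3q)$. With $\delta=\varepsilon$, the total loss is at most $\varepsilon+\ln(1+\varepsilon)\le2\varepsilon$. □

Case (ii) recovers the accelerated rate of [8], up to logarithmic factors. It is included because this is the utility function used in [5].

### 5.2 Mixed packing and covering problems

Let $\mathbf P$ and $\mathbf C$ be nonnegative matrices with $m$ rows and $\mathrm{nnz}$ nonzero entries in total, and at most $q$ nonzero entries per row. Assume that no row is zero and that every variable appears. Consider the system

$$
\mathbf P\mathbf x\le\mathbf 1,\qquad\mathbf C\mathbf x\ge\mathbf 1,\qquad\mathbf x\ge0. \tag{22}
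$$

We count real arithmetic operations, comparisons, exponentials and logarithms at unit cost.

**Corollary 2** *For $\varepsilon\in(0,1]$, a deterministic algorithm either correctly declares (22) infeasible or returns $\mathbf x\ge0$ with*

$$
\mathbf P\mathbf x\le(1+\varepsilon)\mathbf 1,\qquad\mathbf C\mathbf x\ge(1-\varepsilon)\mathbf 1.
$$

*It uses $O\big(\varepsilon^{-1}\log^2(2q/\varepsilon)\log^3(2mq/\varepsilon)\big)$ rounds, whatever the magnitudes of the entries. In the unit-cost model, each round takes $O(\mathrm{nnz})$ work and $O(\log(2\,\mathrm{nnz}))$ depth.*

*Proof* A variable that appears in no packing row can be made large enough to satisfy all of its covering rows. Remove such variables together with those rows. For the remaining variables put $D_i=1/\max_jP_{ji}$, so that every solution of (22) has $x_i\le D_i$. Next, set aside each covering row containing an entry with $C_{ji}D_i\ge2q/\varepsilon$.

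If (22) is feasible, the remaining system satisfies (A1)–(A3) with

$$
f=0,\qquad\mathscr X_i=[0,D_i],\qquad R_j=1,\qquad Q=2q^2/\varepsilon,\qquad\Gamma=1,
$$

the packing rows being regular. Run APD with accuracy $\varepsilon/2$ and $\delta=1$. Then add $\varepsilon D_i/(2q)$ to each $x_i^K$. This satisfies all rows that were set aside, and it raises each packing row by at most $\varepsilon/2$. By Theorem 2, the resulting point has the required properties.

Declare infeasibility if a packing load exceeds $19$ during the run, or if the final point fails the required inequalities. Theorems 1 and 2 show that this declaration is correct. Until such a load occurs, all $\beta_j^k$ are nonnegative, so the iteration is well defined.

Finally, in normalized variables, (7) has the explicit solution

$$
\hat x_i^k=\min\Big\{1,\ \Big(\frac{\max\{0,-\sum_j\lambda_j^ka_{ji}\}}{p\,W_i^k}\Big)^{\kappa}\Big\}.
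$$

A round therefore consists of a constant number of sparse matrix–vector products and coordinatewise operations. □

### 5.3 Optimality of the dependence on the accuracy

A standard locality argument shows that the factor $1/\varepsilon$ cannot be improved. A related chain construction for nonsmooth distributed optimization appears in [2].

**Proposition 1** *Let $0<\varepsilon<1/4$. Consider any deterministic method in which each set $\mathscr X_i$ is initially known only to agent $i$, and information passes in one round only between agents sharing a constraint. If the method always meets the guarantees of Theorem 2, then it needs at least $1/(4\varepsilon)-1$ rounds on some problem with scalar variables and $q=Q=2$.*

*Proof* Let $n=\lceil1/(4\varepsilon)\rceil-1$. Take $f=0$, variables $x_0,\dots,x_n$, and the equations $x_{i-1}=x_i$ for $i=1,\dots,n$. Let $\mathscr X_i=[0,1]$ for $i\ge1$, and let $\mathscr X_0$ be either $\{0\}$ or $\{1\}$. Both instances satisfy (A1)–(A3) with $D_i=\Gamma=1$ and $R_j=Q=2$.

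Any acceptable output has $|x_n-x_0|\le2n\varepsilon<1/2$. Agent $n$ must therefore give different outputs on the two instances. It cannot distinguish them in fewer than $n$ rounds. □

## References

1. Allen-Zhu, Z., Orecchia, L.: Nearly linear-time packing and covering LP solvers. Mathematical Programming **175**, 307–353 (2019)
2. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. In: Advances in Neural Information Processing Systems (2015). arXiv:1506.01900
3. Ben-Tal, A., Margalit, T., Nemirovski, A.: The ordered subsets mirror descent optimization method with applications to tomography. SIAM Journal on Optimization **12**, 79–108 (2001)
4. Boob, D., Sawlani, S., Wang, D.: Faster width-dependent algorithm for mixed packing and covering LPs. In: Advances in Neural Information Processing Systems (2019)
5. Chatzipanagiotis, N., Dentcheva, D., Zavlanos, M.M.: An augmented Lagrangian method for distributed optimization. Mathematical Programming **152**, 405–434 (2015)
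6. Chen, L., Graur, A., Sidford, A.: Accelerated approximate optimization of multi-commodity flows on directed graphs. In: Proceedings of STOC (2025)
7. Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In: Proceedings of STOC (2011)
8. Criado, F., Martínez-Rubio, D., Pokutta, S.: Fast algorithms for packing proportional fairness and its dual. In: Advances in Neural Information Processing Systems (2022)
9. Diakonikolas, J., Fazel, M., Orecchia, L.: Fair packing and covering on a relative scale. SIAM Journal on Optimization **30**, 3284–3314 (2020)
10. Eckstein, J.: The alternating step method for monotropic programming on the Connection Machine CM-2. ORSA Journal on Computing **5**, 84–96 (1993)
11. Lee, S., Chatzipanagiotis, N., Zavlanos, M.M.: Complexity certification of a distributed augmented Lagrangian method. IEEE Transactions on Automatic Control **63**, 827–834 (2018)
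12. Luby, M., Nisan, N.: A parallel approximation algorithm for positive linear programming. In: Proceedings of STOC (1993)
13. Mahoney, M.W., Rao, S., Wang, D., Zhang, P.: Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\varepsilon^{-3})$ time. In: Proceedings of ICALP (2016)
14. Nesterov, Y.: Primal-dual subgradient methods for convex problems. Mathematical Programming **120**, 221–259 (2009)
15. Ruszczyński, A.: On convergence of an augmented Lagrangian decomposition method for sparse convex optimization. Mathematics of Operations Research **20**, 634–656 (1995)
16. Sherman, J.: Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In: Proceedings of STOC (2017)
17. Tseng, P., Bertsekas, D.P.: On the convergence of the exponential multiplier method for convex programming. Mathematical Programming **60**, 1–19 (1993)
18. Wang, D., Rao, S., Mahoney, M.W.: Unified acceleration method for packing and covering problems via diameter reduction. In: Proceedings of ICALP (2016)
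19. Young, N.E.: Sequential and parallel algorithms for mixed packing and covering. In: Proceedings of FOCS (2001)
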